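# Certifying the Reduct Family and the Core from Random Samples: Sharp Lower Bounds for Stopping Rules on Sparse Supports

Claude

*Autonomous unpublished manuscript*

**Highlights** (binary decisions, sparse supports, fixed tolerance and confidence)

- Proving that a sample is large enough costs polynomially more than making it large enough
- For a mass profile, the cost exponent is one of $2/3,4/5,6/7,\dots$, except at countably many tolerances
- The worst case over $N$ atoms is $N/\log N$ times an explicit constant
- The core and the reduct family cost the same to first order

## Abstract

Tran determined how many observations recover the rough-set core and reduct family when structural zeros and probability floors are given, and asked for a stopping rule that needs neither. We determine how fast such a rule can be. It must be reliable on every population: except with probability $\delta$, it may not stop while an attribute set of Bayes risk at least $\varepsilon$ still looks sufficient. We take deterministic binary labels, fix $\varepsilon,\delta\in(0,1/2)$, and let the number $N$ of atoms grow, with at most $N^{1/4}$ attributes and at least $N^2$ value combinations outside one attribute. Suppose that the masses are $O(1/N)$ and have a limiting shape. Then, for all but countably many $\varepsilon$, the optimal cost is asymptotic to an explicit multiple of $N^{2k/(2k+1)}$. Here $k$ is the first degree at which the Christoffel function of the shape at zero falls below $2\varepsilon$. Over all populations with at most $N$ atoms, the cost is asymptotic to $\frac{1-2\varepsilon}{2\varepsilon}N/\log N$. If all masses are at least $1/N$, the constant becomes $\operatorname{arcosh}^2(1/\sqrt{2\varepsilon})$. The lower bounds hold for the core alone, and the upper bounds hold for the whole family. One rule, which knows neither $N$ nor the masses, attains every exponent and both worst-case constants.

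## 1 Introduction

Reducts are the minimal attribute sets that determine a decision, and the core is their intersection [2,3]. When they are computed from a sample, an attribute can look dispensable only because the pair of objects that needs it has not been drawn. The analyst therefore has to decide when to stop sampling.

Within rough-set theory, Tran [1] found the minimax rates of both targets on classes given by structural zeros and probability floors, and showed that the family can be arbitrarily harder than the core. These guarantees are only as reliable as the zeros and floors supplied. That paper leaves unknown floors open. It also names, as its main open task for practice, a rule that certifies from the data that nothing is missing.

Database theory has a related guarantee. Kivinen and Mannila [4] detect approximately false dependencies with a sample of order the square root of the size of the relation, which must be known. Wan and Han [5] certify a different quantity, the value of a dependency for detecting errors in a given relation.

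Species estimation and distribution testing supply the closest results. The Good–Turing estimate [6] shows when little mass is unseen, but on $N$ equally likely atoms this takes order $N$ observations. Moment and linear-programming bounds on the unseen appear in [7–9]. Testing uniformity on an unknown support costs order $N^{2/3}$ [10,11]. Estimating or testing the support size costs order $N/\log N$ [14–16], and the optimal dependence of the test on its accuracy was found recently [17,18]. Lower bounds in this area match moments and compare Poisson approximations of repeat counts [12–15], and we use that method. The orders $N^{2/3}$ and $N/\log N$ are thus familiar from other problems. We know of no earlier bound for Tran's question, and no earlier source for the profile-dependent law or the leading constants below.

Our starting point is that a needed attribute can stay hidden for long only on atoms too light to be drawn twice. A reliable rule must bound the total mass of these atoms, and in the worst case the repeat counts are its only evidence. We make three contributions, for binary decisions, fixed $\varepsilon$ and $\delta$, and the sparse regime of Assumption 2.

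1) We find the cost of certification, with its leading constant, for every profile with masses $O(1/N)$ and a limiting shape, at all but countably many tolerances (Theorem 7). The exponent is a step function of the tolerance. For masses proportional to $1,2,\dots,N$, it takes every value $2k/(2k+1)$.

2) We find the leading constants for populations with floor $1/N$ and for populations with at most $N$ atoms (Theorem 9).

3) We give one rule that attains all these orders, and the two constants of Theorem 9, with no knowledge of the population.

The lower bounds limit how far the guarantees of [1] can be freed from their assumptions. In every class above, $O(\sqrt{pN})=O(N^{5/8})$ observations already make the sample adequate, where $p$ is the number of attributes. No reliable rule can be guaranteed to notice this so early. Asking only for the core saves nothing to first order.

Section 2 collects the tools, and Section 3 reduces certification to a question about repeat counts. Section 4 treats fixed mass profiles, and Section 5 the two larger classes. Section 6 discusses the scope of the results, and Section 7 concludes.

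## 2 Preliminaries

This section fixes the population model and states the published facts used in the proofs.

### 2.1 Reducts, core and deletion radii

Let $C=\{a_1,\dots,a_p\}$ be attributes with finite ranges. A *population* is a law $P$ of $(X_C,Y)$, and its *atoms* are the condition vectors of positive mass.

**Assumption 1 (deterministic binary labels).** Every population has $Y=f(X_C)\in\{0,1\}$ for some function $f$.

The Bayes risk of $B\subseteq C$ is
$$\tau_P(B)=\sum_z\min_{y}P(X_B=z,\ Y=y).$$
The *reducts* are the minimal sets with $\tau_P(B)=0$. An attribute $a$ is in the *core* exactly when $\tau_P(C\setminus\{a\})>0$. A sample *refutes* $B$ if two of its observations agree on $B$ and have different labels. The empirical reducts are the minimal unrefuted sets, and the empirical core is their intersection.

The deletion radius $\mu_{\rm core}$ of [1] is the least positive value of $\tau_P(C\setminus\{a\})$. The radius $\mu_{\rm fam}$ is the least positive value of $\tau_P(B)$.

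### 2.2 Statistical tools

Write $\mathrm{poi}_j(v)=e^{-v}v^j/j!$, and write $\langle t\rangle$ for the unit mass at $t$. Let $W$ be a sum of independent indicators with mean $\omega$.

- **(T1)** $\operatorname{Var}W\le\omega$, and $\Pr\{|\sqrt W-\sqrt\omega|>t\}\le2e^{-t^2}$. The latter is Chernoff's bound together with $w\log(w/\omega)-w+\omega\ge(\sqrt w-\sqrt\omega)^2$.
- **(T2)** The total variation distance from $W$ to $\mathrm{Poi}(\omega)$ is at most the largest success probability [21].
- **(T3)** Two products of Poisson laws, with means $\phi_j$ and $\phi'_j$, satisfy the Hellinger bound $\mathrm{TV}^2\le\sum_j(\sqrt{\phi_j}-\sqrt{\phi'_j})^2$.
- **(T4)** For real $y$, the Hermite polynomials satisfy $|H_m(y)|\le(2^mm!)^{1/2}e^{y^2/2}$ [22].

The next lemma is a version of the approximation used in [13].

**Lemma 1 (Poisson approximation).** Let $Z_i\sim\mathrm{Poi}(v_i)$ be finitely many independent variables with $0<v_i\le s\le1$, and put $\Phi_j=\#\{i:Z_i=j\}$. Then $(\Phi_1,\dots,\Phi_J)$ is within $2Js$, in total variation, of independent Poisson variables with the same means $\phi_j$.

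*Proof.* Fix $j$, and reveal which $Z_i$ exceed $j$, together with their values. This determines $\Phi_{j+1},\dots,\Phi_J$. Conditionally, $\Phi_j$ is a sum of independent indicators with probabilities $b_i=\mathrm{poi}_j(v_i)/\Pr\{Z_i\le j\}\le s$. Its conditional mean $\sum_ib_i\mathbf 1\{Z_i\le j\}$ has expectation $\phi_j$ and variance
$$\sum_ib_i\,\mathrm{poi}_j(v_i)\Pr\{Z_i>j\}\le s^2\phi_j.$$
By (T2) and (T3), the conditional law of $\Phi_j$ is on average within $2s$ of $\mathrm{Poi}(\phi_j)$. Replace the coordinates one at a time. ∎

## 3 Population certification

This section defines the problem and proves one reduction for upper bounds and one for lower bounds.

### 3.1 Valid rules and certification complexity

A tolerance is unavoidable. Suppose that a vector outside the support of $P$ differs from an atom in a single non-core attribute. Giving it the opposite label and mass $\eta$ enlarges the core, as noted in [1]. A rule that certifies the exact core with error at most $\delta$ therefore has $(1-\eta)^nP\{T\le n\}\le\delta$ for all $\eta$ and $n$. Under $P$, it stops with probability at most $\delta$.

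Fix $\varepsilon,\delta\in(0,1/2)$ and put $h=2\varepsilon$.

**Definition 1 (complete samples and valid rules).** A sample from $Q$ is *complete for the family* if it refutes every $B$ with $\tau_Q(B)\ge\varepsilon$. It is *complete for the core* if it refutes every such $B$ of the form $C\setminus\{a\}$. A randomised stopping time $T\le\infty$ is *valid* for a target if, for every population $Q$ on the given attributes,
$$Q\{T<\infty\text{ and the first }T\text{ observations are not complete}\}\le\delta.$$

If the deletion radius of the target is at least $\varepsilon$, a complete sample gives the target exactly.

**Definition 2 (certification complexity).** For a target $\Psi$ and a class $\mathcal P$, let $n^{\rm cert}_\Psi(\mathcal P)$ be the least $n$ such that some rule valid for $\Psi$ has $P\{T\le n\}\ge1-\delta$ for all $P\in\mathcal P$.

The rule may be designed for $\mathcal P$, but it must remain valid outside $\mathcal P$. Clearly $n^{\rm cert}_{\rm core}\le n^{\rm cert}_{\rm family}$. We therefore prove lower bounds for the core and upper bounds for the family.

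**Assumption 2 (sparse regime).** The attributes may depend on a parameter $N\to\infty$, and $2\le p\le N^{1/4}$. The range of $a_1$ contains $\{0,1\}$. The product $\mathcal Z$ of the other ranges has size $M\ge N^2$.

For example, $1+\lceil2\log_2N\rceil$ binary attributes qualify when $N$ is large.

A rule can use its randomisation to let observations arrive at the points of a unit-rate Poisson process. "Time $n$" refers to this clock. By time $n$ there are $(1+o(1))n$ observations with probability tending to one, and the atom counts are independent $\mathrm{Poi}(nQ(x))$ variables. Let $\Phi_j$ and $W_j$ count the atoms seen exactly $j$ times and at least $j$ times. Denote their means by $\phi_j^Q$ and $\omega_j^Q$, so that $\phi_j^Q=\omega_j^Q-\omega_{j+1}^Q$.

### 3.2 Light atoms

The following birthday argument is of the kind used in [4].

**Lemma 2 (heavy conflicts are found).** Let $0<\beta\le1/n$ and $\gamma>0$. Suppose that the atoms of mass below $\beta$ have total mass at most $h-\gamma$. Then the sample at time $n$ is complete for the family, except with probability at most $2^p\exp(-\gamma\beta n^2/8)$.

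*Proof.* Fix $B$ with $\tau_Q(B)\ge\varepsilon$. In a cell $\{X_B=z\}$, let $a\le b$ be the two label masses multiplied by $n$. The cell shows no conflict with probability
$$1-(1-e^{-a})(1-e^{-b})\le\exp(-a\min(1,b)/4).$$
For $a\le1$, this follows from $1-e^{-t}\ge\frac12\min(1,t)$. For $a>1$, the left side is at most $2e^{-a}\le e^{-a/4}$.

Cells with $b<n\beta$ contain only atoms of mass below $\beta$. They contribute at most half their mass to $\tau_Q(B)$, hence at most $\varepsilon-\gamma/2$. The other cells have $\min(1,b)\ge n\beta$ and $\sum a\ge n\gamma/2$. Multiply over these independent cells, and take a union bound over $B$. ∎

With at most $N$ atoms we may take $\beta=\varepsilon/N$ and $\gamma=\varepsilon$. Under Assumption 2, $O(\sqrt{pN})$ observations are therefore complete with probability at least $1-\delta$.

From now on we use $\beta=n^{-8/5}$ and write
$$\ell_Q(n)=\sum_{x:\,Q(x)<n^{-8/5}}Q(x),\qquad\rho(n)=8\,(p+\log(2/\delta))\,n^{-2/5}.$$
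Whenever $n$ is at least of order $N^{2/3}$, both $Nn^{-8/5}$ and $\rho(n)$ are $O(N^{-1/60})$.

### 3.3 A rule without prior knowledge

As in [8,14], we optimise over all mass vectors that fit the repeat counts.

**Definition 3 (the rule $T^*$).** A population $Q$ is *compatible at time $n$* if, for all $j\ge1$,
$$\Big|\sqrt{W_j}-\sqrt{\omega_j^Q}\Big|\le R_j(\omega_j^Q),\qquad R_j(\omega)=1+\sqrt{\log\big(12j^2(1+\sqrt\omega)^2/\delta\big)}.$$
The rule $T^*$ stops at the first integer time $n\ge1$ at which every compatible $Q$ has $\ell_Q(n)+\rho(n)\le h$.

**Proposition 3 (validity).** With probability at least $1-\delta/2$, the true population is compatible at all times. The rule $T^*$ is valid for the family. Moreover, if $P$ and $Q$ are compatible at the same time, then
$$|\omega_j^Q-\omega_j^P|\le A_\delta\,j\,(1+\omega_j^P)^{1/2}\log(2+\omega_j^P)\qquad(j\ge1),\tag{1}$$
where $A_\delta$ depends only on $\delta$.

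*Proof.* Let $P$ be the true population. As time passes, $\omega_j^P$ increases continuously from zero towards the number of atoms. For each integer $i\ge1$, apply (T1) at the time when $\omega_j^P=i^2$, with $t_{ij}^2=\log(12i^2j^2/\delta)$. If there is no such time, then $W_j\le i^2$ always. The failure probabilities sum to less than $\delta/2$.

Outside the failure event, monotonicity gives $i-t_{ij}\le\sqrt{W_j}\le i+1+t_{i+1,j}$ whenever $i^2\le\omega_j^P<(i+1)^2$, where $t_{0j}=0$. This implies compatibility.

Let $n_P$ be the first integer with $\ell_P(n)+\rho(n)\le h$. It is finite and not random. If $P$ is always compatible, the rule does not stop before time $n_P$. By Lemma 2 with $\gamma=\rho(n_P)$, the sample is complete at time $n_P$ except with probability $\delta/2$, and it then stays complete. This proves validity.

For (1), put $a^2=\omega_j^P$ and $b^2=\omega_j^Q$ with $a,b\ge0$. Then $|a-b|\le R_j(a^2)+R_j(b^2)$. If $b\le2a$, this gives $|a^2-b^2|\le6aR_j(4a^2)$. If $b>2a$, it gives $b\le4R_j(b^2)$, so $b^2=O(j)$. Both cases imply (1). ∎

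### 3.4 Hiding a core attribute

An *intensity vector* is $\mathbf v=(v_0;v_1,\dots,v_L)$, with $v_0\ge0$, positive *entries* $v_1,\dots,v_L$, and total $|\mathbf v|>0$. Take independent $Z_i\sim\mathrm{Poi}(v_i)$. The *fingerprint* of $\mathbf v$ is the random sequence
$$\Phi_j=\#\{i\ge1:Z_i=j\}+Z_0\mathbf 1\{j=1\},\qquad j\ge1.$$
Thus $v_0$ represents *dust*: mass that is observed but never repeated.

**Lemma 4 (reduction to testing).** Let $T$ be valid for the core. There is a function $\psi$ from fingerprints to $[0,1]$ with the following properties for all $\mathbf v$ with $L\le M/2$.

(a) Suppose that $v_0=0$, and that $P\{T\le m\}\ge1-\delta$ for every population with masses $v_i/|\mathbf v|$. Then $\mathbb E\psi\ge1-\delta-\Pr\{\mathrm{Poi}(|\mathbf v|)<m\}$.

(b) If $v_0\ge h|\mathbf v|$, then $\mathbb E\psi\le\delta+|\mathbf v|^2/M$.

*Proof.* Choose distinct $z_1,\dots,z_L\in\mathcal Z$ uniformly at random. Choose independent fair bits $b_1,\dots,b_L$ and $(\xi_z)_{z\in\mathcal Z}$, and label each vector $(b,z)$ by $b\oplus\xi_z$. Give $(b_i,z_i)$ mass $v_i/|\mathbf v|$. Spread the remaining mass, the dust, uniformly over $\{0,1\}\times(\mathcal Z\setminus\{z_1,\dots,z_L\})$. This population has
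$$\tau(C\setminus\{a_1\})=v_0/(2|\mathbf v|).$$

Draw $\mathrm{Poi}(|\mathbf v|)$ observations, and let $G$ be the event that no two dust observations share their $z$. Then $\Pr(G^c)\le v_0^2/(2(M-L))\le|\mathbf v|^2/M$.

Average over the population, and condition on $G$ and on the fingerprint. By symmetry, the sample then has the following law. Its indices are partitioned uniformly at random, with $\Phi_j$ blocks of size $j$. The blocks receive distinct uniform values of $z$, independent fair values of $a_1$, and independent fair labels. This law does not depend on $\mathbf v$.

Let $\psi$ be the probability that $T$ stops within such a sample, with $\psi=0$ if there are more than $M$ blocks. Then
$$\Pr\{G\text{ holds and }T\text{ stops within the sample}\}=\mathbb E[\psi\mathbf 1_G].$$
In case (a), $G$ always holds, and the claim follows. In case (b), $\tau(C\setminus\{a_1\})\ge\varepsilon$, and no sample in $G$ refutes $C\setminus\{a_1\}$. Validity gives $\mathbb E[\psi\mathbf 1_G]\le\delta$. ∎

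## 4 A staircase of exponents on fixed mass profiles

In this section the rule is designed for given masses, but the positions and labels of the atoms are unknown.

### 4.1 Shapes and the moment obstruction

**Definition 4 (shape).** Let $\pi^N=(\pi_1,\dots,\pi_N)$ be positive probability vectors with $\max_iN\pi_i$ bounded. They have *shape* $\sigma$ if $\sigma_N=\sum_i\pi_i\langle N\pi_i\rangle$ converges weakly to $\sigma$. The class $\mathcal P(\pi^N)$ consists of all populations whose atoms have these masses.

Since $\sigma_N([0,t))\le t$, the shape is a probability measure on a bounded interval $(0,t_{\max}]$. Put $m_j=\int t^j\,d\sigma$. The Christoffel function of $\sigma$ at zero is
$$\lambda_k=\min\Big\{\int f^2\,d\sigma:\ f\text{ a polynomial},\ \deg f\le k,\ f(0)=1\Big\}.$$
We have $\lambda_0=1$, and the choice $f=(1-t/t_{\max})^k$ shows that $\lambda_k\downarrow0$. Unless $h$ is one of these numbers, there is a unique $k\ge1$ with
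$$\lambda_k<h<\lambda_{k-1}.\tag{2}$$
Since $\lambda_{k-1}>0$, the support of $\sigma$ has at least $k$ points. Let $q$ be the monic polynomial of degree $k$ that is orthogonal in $L^2(\sigma)$ to all lower degrees. Define
$$\Delta=\frac{h\,q(0)^2}{1-h/\lambda_{k-1}}-\int q^2\,d\sigma,\qquad r=1+\frac{\Delta}{m_{2k}}.\tag{3}$$

The next lemma belongs to the classical theory of the moment problem [19]. We prove it in the form needed here.

**Lemma 5 (the cheapest way to add dust).** Under (2), $\Delta>0$, and the following hold.

(a) There is a probability measure $\nu=h\langle0\rangle+\sum_{i=1}^kw_i\langle t_i\rangle$, with $w_i,t_i>0$, whose moments of orders $0,\dots,2k$ are $m_0,\dots,m_{2k-1},rm_{2k}$. The $w_i$ and $t_i$ depend continuously on the moments of $\sigma$.

(b) Let $\tilde\nu_N$ be finite measures on $[0,\infty)$ whose moments of order $j<2k$ tend to $m_j$. Suppose that they give mass at least $h-o(1)$ to intervals $[0,o(1)]$. Then their moments of order $2k$ are at least $rm_{2k}-o(1)$.

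*Proof.* Put $\Lambda(f)=\int f\,d\sigma-hf(0)$. For non-zero $f$ of degree below $k$,
$$\Lambda(f^2)\ge(1-h/\lambda_{k-1})\int f^2\,d\sigma>0.$$
Let $K$ be the polynomial of degree below $k$ with $\int Kf\,d\sigma=f(0)$ for all such $f$. The Cauchy–Schwarz inequality gives $K(0)=1/\lambda_{k-1}$.

Put $g=q+cK$, where $c=hq(0)/(1-h/\lambda_{k-1})$. Then $hg(0)=c$. Hence $\Lambda(gf)=0$ whenever $\deg f<k$, and
$$\Lambda(g^2)=\Lambda(gq)=\int q^2\,d\sigma-cq(0)=-\Delta.\tag{4}$$
Since $\lambda_k<h$, some $f=\alpha g+f_0$ with $\deg f_0<k$ has $0>\Lambda(f^2)=-\alpha^2\Delta+\Lambda(f_0^2)$. Thus $\Delta>0$.

(a) The polynomial $g$ has $k$ simple real zeros. Otherwise, let $f$ be the monic polynomial whose zeros are the sign changes of $g$. Then $gf$ is non-negative of degree at most $2k-2$, so it is a sum of squares. This gives $\Lambda(gf)>0$, a contradiction.

Let $t_i$ be the zeros and $l_i$ their Lagrange polynomials. Division by $g$ shows that $\Lambda(f)=\sum_iw_if(t_i)$ for $\deg f<2k$, with $w_i=\Lambda(l_i)$. In particular,
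$$w_i=\Lambda(l_i^2)>0,\qquad w_it_i=\int t\,l_i^2\,d\sigma>0.$$
So $\nu$ and $\sigma$ share their moments of order below $2k$. By (4), $\int g^2\,d\nu-\int g^2\,d\sigma=\Delta$. As $g^2$ is monic, this gives the last moment. Continuity holds because the zeros are simple.

(b) By (4), $\int g^2\,d\tilde\nu_N\ge hg(0)^2-o(1)=\int g^2\,d\sigma+\Delta-o(1)$. Now expand $g^2$ on both sides. ∎

### 4.2 The limiting testing problem

Let $\mathrm{err}(\theta)$ be the minimum, over randomised tests of $\mathrm{Poi}(\theta)$ against $\mathrm{Poi}(r\theta)$, of the larger error probability. A test $\chi$ gives the probability of deciding for $\mathrm{Poi}(\theta)$.

**Lemma 6 (Poisson testing).** The function $\mathrm{err}$ decreases strictly and continuously from $1/2$ to $0$. For $\theta>0$, every optimal test is non-increasing and has finite support.

*Proof.* Continuity follows from (T3), and the limits are clear. Optimal tests exist by compactness, and $\mathrm{err}(\theta)>0$ because the two laws have the same support. An optimal test has equal errors, since otherwise mixing it with a constant test would improve it. It is therefore most powerful at its level. The likelihood ratio is strictly monotone, so the Neyman–Pearson lemma makes it a randomised threshold test, with $\chi(0)>0$ and finite support.

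For $\theta'>\theta$, thin the count by the factor $\theta/\theta'$ and apply $\chi$. This test has errors $\mathrm{err}(\theta)$. It is positive at every count, so it is not optimal at $\theta'$. ∎

Let $\vartheta=\vartheta(r,\delta)$ be the solution of $\mathrm{err}(\vartheta)=\delta$.

### 4.3 Main theorem

**Theorem 7 (certification cost of a mass profile).** Let Assumptions 1 and 2 hold, let $\pi^N$ have shape $\sigma$, and let $k$ satisfy (2). Then, for both the core and the family,
$$n^{\rm cert}_\Psi(\mathcal P(\pi^N))=(1+o(1))\left(\frac{(2k+1)!\,\vartheta(r,\delta)}{m_{2k}}\right)^{\frac1{2k+1}}N^{\frac{2k}{2k+1}}.$$
On every member of the class, $T^*$ stops within $O(N^{2k/(2k+1)})$ observations with probability at least $1-\delta$.

*Proof.* Put $s=n/N$ and $\tilde\sigma_Q=\sum_xQ(x)e^{-nQ(x)}\langle NQ(x)\rangle$. At time $n$, every population $Q$ satisfies
$$\phi_j^Q=\frac{Ns^j}{j!}\int t^{j-1}\,d\tilde\sigma_Q.\tag{5}$$
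For fixed $\theta>0$, define $n_\theta$ by $Ns^{2k+1}m_{2k}=(2k+1)!\,\theta$. We must show that $n^{\rm cert}_\Psi\sim n_\vartheta$. For $P$ in the class and $n\sim n_\theta$,
$$\omega_j^P\sim\phi_j^P\sim\frac{Ns^jm_{j-1}}{j!}\qquad\text{for each fixed }j.\tag{6}$$
These means are at least of order $N^{1/(2k+1)}$ for $j\le2k$. They tend to $\theta$ for $j=2k+1$, and to zero for $j=2k+2$.

*Step 1 (lower bound).* Fix $\theta<\vartheta$ and put $n=n_\theta$. Suppose that, for infinitely many $N$, a rule valid for the core stops within $n-n^{2/3}$ observations with probability at least $1-\delta$ throughout the class.

For large $N$, the measure $\sigma_N$ also satisfies (2). Apply Lemma 5(a) to it, obtaining $\nu_N$ with convergent nodes $t_i$ and weights $w_i$. Let $\mathbf v=(0;n\pi_1,\dots,n\pi_N)$. Let $\mathbf v'$ have $\lfloor Nw_i/t_i\rfloor$ entries equal to $st_i$ for each $i$, and choose $v'_0$ so that $|\mathbf v'|=n$. Then $v'_0\ge hn$. Both vectors have $O(N)$ entries, and $n^2/M\to0$. By Lemma 4, the test $\psi$ separates their fingerprints with both errors at most $\delta+o(1)$.

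The means of the two fingerprints are
$$\phi_j=\frac{Ns^j}{j!}\int t^{j-1}e^{-st}\,d\sigma_N,\qquad\phi'_j=\frac{Ns^j}{j!}\int t^{j-1}e^{-st}\,d\nu_N+O(s),$$
where the last term comes from rounding. For $j\le2k$, expand the exponential. The moments of order below $2k$ cancel, so $|\phi_j-\phi'_j|=O(Ns^{2k+1})=O(1)$, while $\phi_j\to\infty$. Also $\phi_{2k+1}\to\theta$ and $\phi'_{2k+1}\to r\theta$. Larger counts occur with probability $o(1)$ under both vectors.

Apply Lemma 1 and (T3), noting that dust only adds an independent Poisson variable to $\Phi_1$. The two fingerprint laws are within $o(1)$ of $\Pi\otimes\mathrm{Poi}(\theta)$ and $\Pi\otimes\mathrm{Poi}(r\theta)$, with the same factor $\Pi=\bigotimes_{j\le2k}\mathrm{Poi}(\phi_j)$. Averaging $\psi$ over $\Pi$ gives $\mathrm{err}(\theta)\le\delta$. This contradicts Lemma 6.

*Step 2 (a matching rule).* Fix $\theta>\vartheta$ and an optimal test $\chi$ at $\theta$. Put $n=n_\theta$ and $\eta=1/\log N$. At time $n$, check that $|\Phi_j/\phi_j^P-1|\le\eta$ for all $j\le2k$; these means are the same for all $P$ in the class. If the check passes, stop with probability $\chi(W_{2k+1})$. In all other cases, never stop.

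On the class, the check passes with probability tending to one by Chebyshev's inequality. By (T2), $W_{2k+1}$ converges in law to $\mathrm{Poi}(\theta)$. The rule therefore stops, within $(1+o(1))n$ observations, with probability $1-\mathrm{err}(\theta)-o(1)>1-\delta$.

*Step 3 (validity of that rule).* Suppose that, for infinitely many $N$, the rule errs for the family with probability above $\delta$ under some $Q=Q_N$. If $\ell_Q(n)\le h-\eta$, Lemma 2 bounds this probability by $2^p\exp(-\eta n^{2/5}/8)=o(1)$. Hence $\ell_Q(n)>h-\eta$ for large $N$.

The rule stops under $Q$ with probability above $\delta$. Chebyshev's inequality then forces $\phi_j^Q\sim\phi_j^P$ for $j\le2k$. Since $\chi$ has finite support, it also forces $\omega_{2k+1}^Q=O(1)$.

Call an atom *large* if $nQ(x)>\eta$. Each large atom contributes at least $\mathrm{poi}_{2k+1}(\eta)$ to $\omega^Q_{2k+1}$, so there are $O(\log^{2k+1}N)$ of them. Their contribution to $\phi_j^Q$ is negligible for $j\le2k$.

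Remove the large atoms from $\tilde\sigma_Q$. By (5) and (6), the moments of order $j<2k$ of the remaining measure tend to $m_j$. This measure gives mass at least $h-o(1)$ to $[0,Nn^{-8/5}]$. So Lemma 5(b) applies.

Let $W'\le W_{2k+1}$ count the atoms that are not large and are seen exactly $2k+1$ times. We have just shown that $\mathbb EW'\ge r\theta-o(1)$. By (T2), $W'$ is within $\eta$ of a Poisson law with the same mean. Since $\chi$ is non-increasing, the rule stops with probability at most
$$\mathbb E\chi(W')\le\mathrm{err}(\theta)+o(1)<\delta,$$
a contradiction. Letting $\theta\to\vartheta$ in Steps 1–3 proves the formula.

*Step 4 (the rule $T^*$).* Let $f$ attain $\lambda_k$, fix $\theta\ge2$, and put $n=\lceil n_\theta\rceil$. Suppose that the true $P$ is compatible at time $n$. By (1) and (6), uniformly over compatible $Q$,
$$\phi_j^Q\sim\phi_j^P\quad(j\le2k),\qquad|\phi_{2k+1}^Q-\theta|=O(\sqrt\theta\log\theta)+o(1).$$
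The implied constant does not depend on $\theta$. As $f(0)=1$, (5) gives
$$(1-o(1))\,\ell_Q(n)\le\int f^2\,d\tilde\sigma_Q\le\lambda_k+O(\theta^{-1/2}\log\theta)+o(1).$$
We have $\lambda_k<h$ and $\rho(n)\to0$. For a large constant $\theta$, the rule thus stops by time $n$ with probability at least $1-\delta/2$. ∎

**Example 1 (equal masses).** A table with $N$ distinct, equally likely rows has $\sigma=\langle1\rangle$. Then $k=1$, $q=t-1$ and $r=1/(1-2\varepsilon)$ at every tolerance. The cost is asymptotic to $(6\vartheta)^{1/3}N^{2/3}$. As in [10,11], triple repeats are the first useful evidence.

**Example 2 (one profile with every exponent).** Let $\pi_i$ be proportional to $i$. The shape has density $t/2$ on $[0,2]$. Its orthonormal polynomials $p_j$ are rescaled Jacobi polynomials with $p_j(0)^2=(j+1)^3$ [23]. Hence
$$\lambda_k=\Big(\sum_{j\le k}p_j(0)^2\Big)^{-1}=\binom{k+2}{2}^{-2}.$$

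| tolerance $\varepsilon$ | $k$ | order of the cost |
|---|---|---|
| $(1/18,\ 1/2)$ | 1 | $N^{2/3}$ |
| $(1/72,\ 1/18)$ | 2 | $N^{4/5}$ |
| $(1/200,\ 1/72)$ | 3 | $N^{6/7}$ |
| $(1/450,\ 1/200)$ | 4 | $N^{8/9}$ |

## 5 Sharp constants on floor and support-size classes

Let $\mathcal S_N$ be the class of populations with at most $N$ atoms. Let $\mathcal F_N\subseteq\mathcal S_N$ be the class in which every atom has mass at least $1/N$. The latter is the union of the structural-zero classes of [1] with uniform floor $1/N$. For $c>0$, put
$$D_{\mathcal S}(c)=\frac1{1+c},\qquad D_{\mathcal F}(c)=\frac1{\cosh^2\sqrt c}.$$
We write $D$ for whichever function belongs to the class in question.

### 5.1 Two extremal problems

Mixtures of cosines with bounded frequency now take the place of polynomials. The functions and measures below are of a classical type in the theory of entire functions [20]. We verify their properties directly.

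**Lemma 8 (extremal functions and measures).** For each class and each $c>0$, there are a function $g(w)=\mathbb E\cos(\xi w)\ge0$ with $|\xi|\le2$, and discrete probability measures $\kappa,\kappa'$ on $[0,\infty)$, such that:

(i) $\int\cos(tw)\,d\kappa=\int\cos(tw)\,d\kappa'$ for $|t|\le2$;

(ii) $\kappa(\{0\})=0$, $\kappa'(\{0\})=D(c)$, and the positive support points are bounded away from zero;

(iii) for $\mathcal S_N$: $g(w)\le(1+c^2/w^2)/(1+c)^2$ and $\int w^{-2}\,d\kappa=1/c$;

(iv) for $\mathcal F_N$: $g\le D(c)$ on $[\sqrt c,\infty)$, and $\kappa$ is supported there.

*Proof.* We integrate over the squares with corners $(m+\frac14)\pi(\pm1\pm i)$, where $m\to\infty$. On them, $|\sin w|$ and $|\cos w|$ are both of order $e^{|\operatorname{Im}w|}$. A meromorphic function that is $O(|w|^{-2})$ on these squares has residues summing to zero.

*Support size.* Put $U=c\cos w-w\sin w$ and $V=c\sin w+w\cos w$. Then
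$$U\pm iV=(c\pm iw)e^{\pm iw},\qquad U^2+V^2=c^2+w^2,\qquad UV'-U'V=c^2+c+w^2.$$
At a zero of $U$ or $V$ we have $|U+iV|=|U-iV|$, which forces $w$ to be real. The last identity shows that the zeros are simple and that none is shared.

The function $V/((1+c)w)$ is a convex combination of $\sin w/w$ and $\cos w$. It is therefore the characteristic function of a symmetric law on $[-1,1]$. Let $g$ be its square. The bound in (iii) follows from $V^2\le c^2+w^2$.

Give each zero $w$ of $UV$ the weight $c/(c^2+c+w^2)$, placed at $|w|$. Let $\kappa$ collect the zeros of $U$, and let $\kappa'$ collect those of $V$. This gives (ii).

On the squares, $|U|$ and $|V|$ are of order $|w|e^{|\operatorname{Im}w|}$. Hence $c\cos(tw)/(UV)=O(|w|^{-2})$ for $|t|\le2$. Its residue at a zero is the weight times $\cos(tw)$, with a plus sign for $V$ and a minus sign for $U$. This proves (i).

The function $cU/((c^2+w^2)V)$ has the weights of $\kappa'$ as its residues on the real line. It has residue $-1/2$ at each of $\pm ic$. So $\kappa'$ has mass one, and so does $\kappa$ by (i).

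Finally, $g$ vanishes at the non-zero zeros of $V$, and it equals its bound at the zeros of $U$. By (i),
$$\frac1{1+c}=\int g\,d\kappa'=\int g\,d\kappa=\frac{1+c^2\int w^{-2}\,d\kappa}{(1+c)^2}.$$
This completes (iii).

*Floors.* Put $b=\sqrt c$ and $\zeta^2=w^2-c$. Then
$$\cos\zeta=\tfrac12\operatorname{tr}\exp\begin{pmatrix}iw&b\\b&-iw\end{pmatrix}.$$
Apply the Lie product formula to the diagonal and off-diagonal parts. It writes $\cos\zeta$ as a limit of non-negative combinations of the functions $e^{itw}$, $|t|\le1$, each with total weight $\cosh b$. Thus $\cos\zeta/\cosh b$ is a real characteristic function of a law on $[-1,1]$. Its square $g$ is at most $D(c)$ for $w\ge b$.

The function $\cos(tw)/(w\zeta\sin2\zeta)$ is meromorphic in $w$. On the squares we may take $\zeta=w+O(1/|w|)$, so it is $O(|w|^{-2})$ for $|t|\le2$. Its poles are $0$ and $\pm w_m$, where $w_m=\sqrt{c+\pi^2m^2/4}$.

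The residue at zero is $-1/(b\sinh2b)$. For $m\ge1$, the pair $\pm w_m$ contributes $(-1)^m\cos(tw_m)/w_m^2$. For $m=0$, the pair contributes half of this expression. Hence, with sums over $m\in\mathbb Z$,
$$\sum_{m\text{ even}}\frac{\cos(tw_m)}{w_m^2}=\frac2{b\sinh2b}+\sum_{m\text{ odd}}\frac{\cos(tw_m)}{w_m^2}.$$
At $t=0$ the left side equals $(\coth b)/b$. Divide by this number, and read $\kappa$ from the left side and $\kappa'$ from the right. The mass at zero is $1/\cosh^2b$. ∎

### 5.2 Passing between cosines and counts

Put $e_j(y)=H_{2j}(y)/H_{2j}(0)$, where $H_{2j}(0)=(-1)^j(2j)!/j!$. The generating function of the Hermite polynomials and (T4) give
$$\sum_{j\ge0}e_j(y)\frac{v^j}{j!}=e^v\cos(2y\sqrt v),\qquad|e_j(y)|\le\sqrt{2j+1}\,e^{y^2/2}.\tag{7}$$
Rodrigues' formula and integration by parts give the inverse relation
$$\mathrm{poi}_j(v)=\frac{(-1)^j}{4^jj!\sqrt\pi}\int_{\mathbb R}H_{2j}(y)e^{-y^2}\cos(2y\sqrt v)\,dy.$$
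By (T4), the factor multiplying the cosine is at most $\pi^{-1/2}e^{-y^2/2}$ in absolute value. Take $v=w^2/u$ with $u\ge1$, and integrate against $\kappa-\kappa'$. The range $|y|\le\sqrt u$ cancels by Lemma 8(i). Therefore
$$\Big|\int\mathrm{poi}_j(w^2/u)\,d(\kappa-\kappa')\Big|\le3e^{-u/2}\qquad(j\ge0).\tag{8}$$

### 5.3 Minimax constants

**Theorem 9 (worst-case certification cost).** Under Assumptions 1 and 2, for both the core and the family,
$$n^{\rm cert}_\Psi(\mathcal S_N)\sim\frac{1-2\varepsilon}{2\varepsilon}\cdot\frac N{\log N},\qquad n^{\rm cert}_\Psi(\mathcal F_N)\sim\operatorname{arcosh}^2\!\Big(\frac1{\sqrt{2\varepsilon}}\Big)\cdot\frac N{\log N}.$$
The rule $T^*$ attains both constants.

*Proof.* In each case the stated constant is the solution $c_*$ of $D(c_*)=h$. Fix $\gamma\in(0,1/2)$.

*Upper bound.* Fix $c>c_*$. Put $u=(1-\gamma)\log N$ and $n=\lceil cN/((1-\gamma)u)\rceil$. With $g$ and $\xi$ from Lemma 8, define
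$$\Gamma(Q)=\sum_xQ(x)\,e^{-\gamma nQ(x)}\,g\Big(\sqrt{(1-\gamma)unQ(x)}\Big).$$
The squared argument of $g$ is at least $cNQ(x)$. By Lemma 8(iii) or (iv), every $P$ in the class has $\Gamma(P)\le D(c)<h$. Since $g\ge0$ and $g(w)\ge1-2w^2$, every population has $\Gamma(Q)\ge(1-o(1))\ell_Q(n)$, uniformly in $Q$.

Put $\alpha_j=(1-\gamma)^j\,\mathbb E\,e_j(\xi\sqrt u/2)$. By (7),
$$\Gamma(Q)=\frac1n\sum_{j\ge1}j\alpha_{j-1}\phi_j^Q,\qquad|\alpha_j|\le(1-\gamma)^j\sqrt{2j+1}\,e^{u/2}.$$
Suppose that the true $P$ is compatible at time $n$. As $\omega_j^P\le n$, (1) gives $|\phi_j^Q-\phi_j^P|=O(j\sqrt n\log n)$ for every compatible $Q$. Hence
$$|\Gamma(Q)-\Gamma(P)|=O(e^{u/2}n^{-1/2}\log n)=o(1).$$
All compatible $Q$ thus satisfy $\ell_Q(n)+\rho(n)\le D(c)+o(1)<h$. So $T^*$ stops by time $n$ with probability at least $1-\delta/2$. Let $\gamma\downarrow0$ and $c\downarrow c_*$.

*Two random populations.* Fix $0<c<c_*$, and put
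$$u=(1+\gamma)\log N,\qquad n=(1-2\gamma)cN/u,\qquad J=\lceil\log^2N\rceil.$$
Build a random intensity vector $\mathbf v$ from $\kappa$ as follows, with all counts independent.

- Set $v_0=n\kappa(\{0\})$.
- For each support point $w>0$, put $y=w^2/u$. Include a Poisson number of entries equal to $(1-\gamma)y$, with mean $n\kappa(\{w\})e^{-\gamma y}/((1-\gamma)y)$.
- For each $j=1,\dots,J$, include $\mathrm{Poi}(n/J^3)$ *padding* entries equal to $j$.

Build $\mathbf v'$ from $\kappa'$ in the same way.

The total $|\mathbf v|$ has mean $n\int e^{-\gamma w^2/u}\,d\kappa+O(n/J)=(1+o(1))n$ and variance $O(n)$. The number of entries is Poisson, with mean at most
$$\frac{nu}{1-\gamma}\int_{w>0}w^{-2}\,d\kappa+o(n)=O(N).$$
The same statements hold for $\mathbf v'$.

For $\mathcal S_N$, the last mean is at most $\frac{1-2\gamma}{1-\gamma}N+o(N)$ by Lemma 8(iii). For $\mathcal F_N$, every entry of $\mathbf v$ is at least $(1-\gamma)c/u=\frac{1-\gamma}{1-2\gamma}\,n/N$ once $N$ is large. So, with probability tending to one, all populations with masses $v_i/|\mathbf v|$ lie in the class. Also $v'_0=nD(c)\ge h|\mathbf v'|$ with probability tending to one.

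Suppose that, for infinitely many $N$, a rule valid for the core stops within $(1-\gamma)n$ observations with probability at least $1-\delta$ throughout the class. Apply Lemma 4 conditionally on each vector. It gives $\mathbb E\psi\ge1-\delta-o(1)$ under $\mathbf v$, and $\mathbb E\psi\le\delta+o(1)$ under $\mathbf v'$.

*Indistinguishability.* By Poisson marking, the fingerprint of $\mathbf v$, averaged over $\mathbf v$, has independent Poisson coordinates with means
$$\phi_j=\frac nj(1-\gamma)^{j-1}\int\mathrm{poi}_{j-1}(w^2/u)\,d\kappa+d_j.$$
Here $d_j$ comes from the padding. For $j\le J$ we have $d_j\ge nJ^{-3}\mathrm{poi}_j(j)\ge n/(3J^4)$. The means $\phi'_j$ are given by the same formula with $\kappa'$, the point $w=0$ accounting for the dust.

Use (8) for $j\le J$, and use $(\sqrt a-\sqrt b)^2\le|a-b|$ for $j>J$. This gives
$$\sum_j\Big(\sqrt{\phi_j}-\sqrt{\phi'_j}\Big)^2\le27J^5ne^{-u}+\frac{n(1-\gamma)^J}{\gamma}\longrightarrow0.$$
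By (T3), the two expectations of $\psi$ differ by $o(1)$. This contradicts $\delta<1/2$. Let $\gamma\downarrow0$ and $c\uparrow c_*$. ∎

## 6 Discussion

This section explains what makes certification expensive and states the limits of the results.

### 6.1 Deletion radii and certification

The lower bounds do not rely on small deletion radii or on many reducts. Take $p=2$, so that $a_2$ has a large range. In all our applications of Lemma 4, the largest mass tends to zero in probability. By Chebyshev's inequality, each of the four values of $(X_{a_1},Y)$ then has mass $1/4+o(1)$, with probability tending to one.

A population without dust thus has the unique reduct $\{a_2\}$ and deletion radii $1/2-o(1)$. Its empirical family is exact after $O(\log(1/\delta))$ observations, with probability at least $1-\delta$. A population with dust has the unique reduct $\{a_1,a_2\}$ and radii at least $\varepsilon$.

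For $p=2$, both lower bounds therefore remain true if the rule is promised a unique reduct and deletion radii at least $\varepsilon$. They are then lower bounds for certifying the exact core.

### 6.2 Limitations

The results are asymptotic, with fixed $\varepsilon$ and $\delta$ and deterministic binary labels. Theorem 7 excludes the boundary tolerances $\varepsilon=\lambda_k/2$. Its constant is attained by a rule designed for the profile; for $T^*$ we prove only the order. We make no claim about the running time of $T^*$.

The bounds concern the worst placement and labelling of the atoms. A population with a simple decision rule can be easier to certify. Sparsity is also needed, since on a small domain Lemma 2 gives a valid sample size in terms of the domain size alone.

### 6.3 Future work

Three questions remain: the cost at the boundary tolerances, the constant-factor price of adapting to an unknown shape, and the case of many attributes. In the last case, the union bound in Lemma 2 becomes the main term of the upper bound for the family, and the two targets may separate again.

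## 7 Conclusion

Up to a tolerance, which cannot be removed, a stopping rule for the core and the reduct family exists without structural zeros or floors. For binary decisions in the sparse regime, its optimal cost has order $N^{2k/(2k+1)}$ on the profiles of Theorem 7 and order $N/\log N$ in the worst case. The leading constants are explicit and are the same for both targets. These costs exceed, by a power of $N$, the sample size at which the answer is already correct to the same tolerance.
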